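# The Worst-Case Strength of Single-Period Cutting Planes for Inventory Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avella, Boccia, and Wolsey strengthened the linear relaxation of the Inventory Routing Problem with Disjoint Route (DR) inequalities, which come from a single period. We determine what such cuts can guarantee.

Suppose that demands are time-invariant, travel costs form a symmetric metric, the supplier is well stocked, and each storage capacity lies between two periods of demand and one vehicle load. Suppose also that the fleet can carry the demands of one period with a fraction ε of its total capacity to spare. Over long horizons and with one vehicle, the worst-case ratio of the optimum to the linear bound is Θ(1/ε) without the DR inequalities and Θ(1/√ε) with them. A polynomially separable subfamily suffices, and no family of single-period cuts attains a better order. With any fixed number of two or more vehicles, the ratio is Θ(1/ε) with or without the DR inequalities. The upper bounds are constructive and independent of the number of clients.

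With time-varying demands the ratio is unbounded, even if all single-period and single-client cuts are added, vehicle capacity is ample, and the clients lie in the Euclidean plane.

**Keywords:** inventory routing • valid inequalities • integrality gap • worst-case analysis

## 1. Introduction

In the Inventory Routing Problem (IRP), a supplier manages the stocks of its clients over a number of periods. It decides whom to visit, how much to deliver, and how to route its vehicles, and it pays for travel and storage. We consider the maximum level policy, which allows any delivery that fits into the client's storage.

Exact methods tighten the linear relaxation with inequalities drawn from one client or one period. The Disjoint Route (DR) inequalities of Avella, Boccia, and Wolsey (2017) are of the second kind. They give strong bounds on the standard test instances, all of which have time-invariant demands. This paper asks how far such a bound can be from the optimum, and whether other single-period cuts could do better.

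### 1.1. Literature Review

The model is due to Archetti et al. (2007). Avella, Boccia, and Wolsey (2015) gave single-client reformulations, and Desaulniers, Rakke, and Coelho (2016) gave a formulation by route delivery patterns. These bounds, like the DR bound, were assessed by computation.

The worst-case results closest to ours concern simpler models or restricted policies. Anily and Federgruen (1990) optimize within a class of regional policies. Fukunaga, Nikzad, and Ravi (2014) obtain constant factors when every client must be served periodically. Without vehicle capacities, Bosman et al. (2022) give logarithmic factors for time-invariant demands and no storage costs. For general demands, also without capacities, Bosman and Olver (2020) round a linear relaxation within $O(\log\log\min(n,T))$ for $n$ clients and $T$ periods. Bienkowski et al. (2015) prove an integrality gap of at least 1.245 for joint replenishment with deadlines, a special case on a tree. We know of no published worst-case analysis of the DR inequalities.

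### 1.2. Outline of the Paper

Section 2 defines three relaxations and states the two theorems. Theorem 1 gives the worst-case gaps for time-invariant demands as functions of the spare capacity. Theorem 2 shows that no bound survives when demands vary, even in the plane.

Section 3 identifies the DR inequalities that we need. Section 4 rounds fractional tours into tours of equal load, and Section 5 builds from them a plan that respects all capacities. Section 6 contains the matching examples, and Section 7 proves Theorem 2.

## 2. Problem Definition and Formulation

Let $I=\{1,\dots,n\}$ be the clients, $0$ the depot, and $1,\dots,T$ the periods. There are $K$ vehicles of capacity $C$. Client $i$ has demands $D^i_t$ and storage capacity $W^i$, and the supplier receives $D^0_t$. The initial stocks $s^i_0$, storage costs $h^i\ge0$, and travel costs $c^{ij}$ are given.

The variables are the deliveries $x^i_t$, stocks $s^i_t$, visits $z^i_t$, number of routes $z^0_t$, and arcs $y^{ij}_t$. We write $x_t(S)=\sum_{i\in S}x^i_t$, and $\delta(S)$ for the set of arcs entering $S$. The formulation of Avella, Boccia, and Wolsey (2017) minimizes $\sum h^is^i_t+\sum c^{ij}y^{ij}_t$ subject to

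$$s^0_t=s^0_{t-1}+D^0_t-x_t(I),\qquad s^i_t=s^i_{t-1}+x^i_t-D^i_t,\tag{1}$$
$$s^0_t\ge0,\qquad 0\le s^i_t\le W^i-D^i_t,\qquad x^i_t\ge0,\tag{2}$$
$$x^i_t\le W^iz^i_t,\tag{3}$$
$$z^i_t\le z^0_t\le K,\qquad \sum_jy^{ji}_t=\sum_jy^{ij}_t=z^i_t\quad(i\in I\cup\{0\}),\tag{4}$$
$$y_t(\delta(S))\ge z^i_t,\qquad Cy_t(\delta(S))\ge x_t(S)\quad(i\in S\subseteq I),\tag{5}$$
$$y^{ij}_t\in\{0,1\},\qquad z^i_t\in\{0,1\}\ \ (i\in I),\qquad z^0_t\in\mathbb Z,\tag{6}$$
$$\sum_tz^0_t\ge\Big\lceil\frac1C\sum_{i\in I}\Big(\sum_tD^i_t-s^i_0\Big)\Big\rceil.\tag{7}$$

The *single-client set* of $i$ is given by the constraints (1)–(3) of that client, with binary $z^i_t$. The *single-period set* $X_t$ is given by (1)–(2) for all periods and (3)–(6) for period $t$.

For time-invariant demands, the DR inequalities are as follows. Choose $S\subseteq I$, and for each $i\in S$ choose $(g^i,v^i)$ among

$$(x^i_t,\,W^i),\quad(x^i_t-s^i_{t+1},\,2D^i),\quad(x^i_t-s^i_t,\,D^i),\quad(s^i_t-W^i+2D^i,\,D^i).$$

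Let $\mu\ge0$ be arc weights such that every route $R$ has weight at least $\min(C,\sum_{i\in S\cap R}v^i)$. Then

$$\sum_{ij}\mu^{ij}y^{ij}_t\ge\sum_{i\in S}g^i\tag{8}$$

is valid for $X_t$ (Avella, Boccia, and Wolsey 2017, Theorem 1). Their proof shows that (1)–(2) imply $g^i\le\min(x^i_t,v^i)$.

We compare three relaxations $F_0\supseteq F_{DR}\supseteq F_{SP}$:

- $F_0$ is the linear relaxation, intersected with the convex hulls of all single-client sets.
- $F_{DR}$ is $F_0$ with all DR inequalities.
- $F_{SP}$ is $F_0$ intersected with $\operatorname{conv}X_t$ for every $t$, so it contains every single-period cut.

Let $\mathcal I(K,\varepsilon)$ be the class of instances with rational data such that:

- **(a)** the travel costs are positive, symmetric, and satisfy the triangle inequality;
- **(b)** $D^i_t=D^i>0$, $\;2D^i\le W^i\le C$, and $0\le s^i_0\le W^i-D^i$;
- **(c)** $D(I)\le(1-\varepsilon)KC$, and the numbers $D^i$ can be packed into $K$ bins of size $C$;
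- **(d)** $D^0_t=D(I)$, and the total initial stock $\Sigma$ of supplier and clients is at least $2\sum_i(W^i-D^i)$.

The bounds on $W^i$ are those assumed in Section 4.1 of Avella, Boccia, and Wolsey (2017). Let $OPT_T$ and $LP_T(F)$ be the integer and relaxed optima for horizon $T$, and define

$$\operatorname{gap}(F)=\sup_{\mathcal I(K,\varepsilon)}\ \limsup_{T\to\infty}\ \frac{OPT_T}{LP_T(F)}.$$

**Theorem 1.** *Let $0<\varepsilon\le1/4$. The following bounds hold with absolute constants.*

*(i) For $K=1$, $\operatorname{gap}(F_0)=\Theta(1/\varepsilon)$, while $\operatorname{gap}(F_{DR})$ and $\operatorname{gap}(F_{SP})$ are both $\Theta(1/\sqrt\varepsilon)$.*

*(ii) For $K\ge2$, both $\operatorname{gap}(F_0)$ and $\operatorname{gap}(F_{DR})$ are $O(1/\varepsilon)$ and $\Omega(1/(K\varepsilon))$.*

*Given a packing as in (c), a cyclic plan attaining the upper bounds can be found in time polynomial in the input size and $\max_iW^i/D^i$.*

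**Theorem 2.** *For every $\gamma$ there is an instance with time-varying demands and $OPT_T\ge\gamma\,LP_T(F_{SP})>0$. It has Euclidean distances in the plane, no storage costs, and one vehicle, whose capacity may be arbitrarily large.*

In Sections 3–6 we take $C=1$. In Sections 3–5 we let $\varepsilon\in(0,1)$ be the exact spare fraction $1-D(I)/K$, which can only strengthen the upper bounds.

## 3. The Single-Period Subproblem

The following inequalities say that a large delivery to $S$ requires other clients to have been stocked beforehand. They resemble the inequalities with preceding inventory of Miller, Nemhauser, and Savelsbergh (2003).

**Proposition 1.** *Let $K=1$, $S\subseteq S'\subseteq I$, and $A\subseteq I\setminus S$. Every point of $F_{DR}$ satisfies*

$$x_t(S)\le(1-D(A))\,y_t(\delta(S'))+s_{t-1}(A).\tag{9}$$

**Proof.** In (8), use $(x^i_t,W^i)$ on $S$ and $(x^i_t-s^i_t,D^i)$ on $A$. Put weight $D(A)$ on the arcs leaving the depot, and add $1-D(A)$ on $\delta(S')$. A route that meets $S$ has weight at least $1$, and any other route has weight at least $D(A)$. Hence (8) applies. Now use $z^0_t\le1$ and $x_t(A)-s_t(A)=D(A)-s_{t-1}(A)$. □

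We need (9) only when $S$ and $S'$ are *outer sets* $E(r)=\{i:c^{0i}\ge r\}$. There are $O(n^2)$ such pairs. For each, the most violated inequality has $A=\{i\notin S:s^i_{t-1}<D^iy_t(\delta(S'))\}$.

Each single-client set satisfies the standard lot-sizing inequalities $s^i_{t-1}\ge D^i\sum_{u=0}^{k-1}(1-z^i_t-\dots-z^i_{t+u})$. Average a point of $F_0$ over the periods and let $T\to\infty$. Stocks are bounded, so the average delivery to $i$ tends to $D^i$. Every limit point $(y,z,s)\ge0$ therefore satisfies (4), $z^i\le1$ for $i\in I$, and

$$y(\delta(S))\ge\max(z^i,D(S))\quad(i\in S\subseteq I),\qquad W^iz^i\ge D^i,\tag{10}$$
$$s^i\ge kD^i\big(1-(k+1)z^i/2\big)\qquad(1\le k\le W^i/D^i).\tag{11}$$

For $F_{DR}$ with $K=1$, it also satisfies

$$s(A)\ge D(S)-(1-D(A))\,y(\delta(S'))\tag{12}$$

for outer sets $S\subseteq S'$ and $A\subseteq I\setminus S$.

From now on $(y,z,s)$ is a rational point minimizing $V=cy+\sum_{i\in I}h^is^i$ subject to these constraints, with or without (12). It can be found in polynomial time.

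By (d), the supplier's stock lies in $[\Sigma/2,\Sigma]$ whenever the client stocks satisfy (2). Hence $\liminf LP_T/T\ge V+h^0\Sigma/2$, whereas any plan pays at most $h^0\Sigma$ per period at the supplier. We may therefore ignore the supplier and compare a plan's cost per period with $V$.

## 4. From Fractional Tours to Tours of Equal Load

Embed the nodes isometrically in a normed space, for instance by $i\mapsto(c^{ij})_j$ with the maximum norm. A *tour* is a closed polygon starting at the depot.

Fix $Z\subseteq I$ and powers of two $\tau_i\ge1$ for $i\in Z$, and put $w_i=1/\tau_i$. Suppose that finitely many tours $P$ have weights $\lambda_P$, and that the tours through each $i\in Z$ have total weight at least $w_i$. Let $\operatorname{len}(X)$ be the weighted length of the tours inside a set $X$, and put

$$L=\operatorname{len}\Big(\bigcup_{i\in Z}B(i,c^{0i}/4)\Big),$$

where $B$ denotes a closed ball.

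### 4.1. An Ordered Tree of Clients

An *ordered tree* is a tree on $Z\cup\{0\}$, rooted at the depot, in which the children of each node are linearly ordered and $\tau_u\le\tau_i$ whenever client $u$ is the parent of $i$. A *chain* leaves a node, *serves* some of its children in increasing order, and returns to the node.

Friggstad and Swamy (2014) shortcut fractional paths so that the distance from the root increases, and then use the integrality of flows. We apply this idea around many centers at once.

**Proposition 2.** *There are an ordered tree and weighted chains, of total weighted length at most $400L$, such that the chains serving each $i\in Z$ have total weight $w_i$.*

**Proof.** *Step 1: cells.* List the depot first and then $Z$ by nondecreasing $\tau_i$. Let $r_i$ be the distance from $i$ to the nearest earlier node. Fix an integer power $\rho_0$ of $8$ with $\rho_0\le\min_ir_i/8$ and $n\rho_0\le L$.

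A *ball of $i$* is a pair $q=(i,\rho)$, where $\rho$ is a power of $8$ and $\rho_0\le\rho\le r_i/8$. Write $B_q=B(i,\rho)$. Two balls of the same radius $\rho$ have centers at least $8\rho$ apart.

By increasing radius, define the *cell* $Q_q$ as the union of $B_q$ and all cells of smaller radius that meet $B_q$. By induction $Q_q\subseteq B(i,2\rho)$, so cells of equal radius are disjoint.

A cell $Q'$ of smaller radius that meets $Q_q$ is contained in $Q_q$. Indeed, either $Q'$ meets $B_q$, or it meets a cell $Q''$ of radius less than $\rho$ that meets $B_q$. In the second case $Q'$ and $Q''$ are nested by induction, and either inclusion gives the claim.

Say that $q$ is *below* $p$ if $q$ has smaller radius and $Q_q\subseteq Q_p$. If a ball of $i$ is below a ball of $u\ne i$, then $c^{ui}\le r_u/4$, so $u$ precedes $i$ in the list.

*Step 2: selection.* After splitting tours into copies, choose for each $i$ a set $\Omega_i$ of tours through $i$ with total weight exactly $w_i$. Parametrize the tours by length.

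Let $p=(u,\rho)$ and $P\in\Omega_u$. For $0\le d\le\rho$, let $\theta_{uP}(d)$ be the first time, from the visit to $u$ onward, at which $P$ is at distance $d$ from $u$. It exists because $P$ returns to the depot. Define the measure

$$\nu_p(X)=\sum_{P\in\Omega_u}\lambda_P\,\big|\{d\in[0,\rho]:P(\theta_{uP}(d))\in X\}\big|.$$

Then $\nu_p(Q_p)=w_u\rho$. Also $\nu_p\le\operatorname{len}$, since the distance from $u$ is 1-Lipschitz along $P$.

Examine the balls $q=(i,\rho)$ by decreasing radius. Let $p(q)$ be the smallest selected ball above $q$. *Select* $q$ if there is no such ball, or if

$$\nu_{p(q)}(Q_q)<w_i\rho/2.$$

Let $\Phi$ be the sum of $w_i\rho$ over the selected balls. From each selected cell $Q_p$, remove the selected cells $Q_q$ with $p(q)=p$. The remaining sets are disjoint, so their $\nu_p$-measures sum to at most $L$. The measures of the removed cells sum to at most $\Phi/2$. Thus $\Phi\le L+\Phi/2$, and

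$$\Phi\le2L.\tag{13}$$

*Step 3: tree and chains.* If the largest ball $(i,\rho)$ of $i$ is selected, the parent of $i$ is its nearest earlier node, at distance $r_i<64\rho$. Serve $i$ alone by a chain of weight $w_i$.

Otherwise, let $q_i=(i,\rho_i)$ be the smallest ball of $i$ such that neither it nor any larger ball of $i$ is selected. Either $\rho_i=\rho_0$ or $(i,\rho_i/8)$ is selected. The ball $p=p(q_i)$ exists and has a center $u\ne i$, which we make the parent of $i$. By Step 1, $\tau_u\le\tau_i$.

We have $\nu_p(Q_{q_i})\ge w_i\rho_i/2$, and the distance from $u$ varies by at most $4\rho_i$ on $Q_{q_i}$. Hence there is a value $d_i$, at most the radius of $p$, such that the tours $P\in\Omega_u$ with

$$P(\theta_{uP}(d_i))\in Q_{q_i}$$

have weight at least $w_i/8$. Choose a set $\Omega'_i$ of them with weight exactly $w_i/8$, again splitting tours if necessary.

Order the children of each node by $d_i$. Break ties, and place the children that are served alone, arbitrarily. For each selected $p=(u,\rho)$ and each $P\in\Omega_u$, give weight $8\lambda_P$ to the chain serving the clients $i$ with $p(q_i)=p$ and $P\in\Omega'_i$. Every client is now served with weight $w_i$.

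*Step 4: length.* For such a pair $(p,P)$, put $J_{pP}=[\theta_{uP}(0),\theta_{uP}(\rho)]$. On this interval $P$ stays in $B_p$. Let $\mathcal J$ be the family of the intervals $J_{qP}$ that are defined for selected balls $q$ below $p$. Call $J_{pP}\setminus\bigcup\mathcal J$ the *free part*.

For fixed $P$ the free parts are disjoint, because intersecting intervals belong to nested cells. Their total weighted length is therefore at most $L$.

Cover the rest of $J_{pP}$ by a minimal family of inclusion-maximal members of $\mathcal J$. At most two of these contain an endpoint of $J_{pP}$. Call the others *inner*. An interval $J_{qP}$ is inner for at most one $p$: it is then strictly contained in $J_{pP}$, and so is not maximal for any ball above $p$.

Divide the covered part into one subinterval for each member $J_{qP}$ of the cover, and replace $P$ on that subinterval by its chord. The chord lies in $B_q$. We obtain a curve $P'$ on $J_{pP}$ that starts at $u$. Over all pairs $(p,P)$, the weighted length of these curves is at most $L$ for the free parts, $\Phi/2$ for the end chords, and $2\Phi$ for the inner chords.

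Let $i$ be served by the chain of $(p,P)$, and let $\theta=\theta_{uP}(d_i)$. We claim that $P'(\theta)\in Q_{q_i}$. If $P'(\theta)\ne P(\theta)$, both points lie in $B_q$ for a selected $q$ below $p$, so $Q_q$ meets $Q_{q_i}$. The ball $q_i$ is not selected, and it is not below $q$ because $p(q_i)=p$. Hence $Q_q\subseteq Q_{q_i}$, which proves the claim.

Thus $P'$ passes within $2\rho_i$ of each served client $i$, in the order of the chain, and a detour to $i$ costs at most $4\rho_i$. Charge the detours to $i$, or the edge to its parent if it is served alone, to the largest selected ball of $i$. These charges total at most $64\Phi$, and clients with no selected ball add at most $4n\rho_0\le4L$.

Without their return edges, the chains have weighted length at most $8(L+3\Phi)+64\Phi+4L$, which is at most $188L$ by (13). The return edges at most double this. □

### 4.2. Batches of Equal Load

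A *batch* is a tour together with quantities for the clients on it.

**Proposition 3.** *Let $\beta\le\min_Z\tau_i$ and $M\ge\max_Z\tau_i$ be powers of two, and let $R=\max_Zc^{0i}$. There is a sequence of $M/\beta$ batches such that:*

*(i) each batch carries exactly $\beta D(Z)$;*

*(ii) when the sequence is cut into consecutive groups of $\tau_i/\beta$ batches, each group delivers exactly $\tau_iD^i$ to $i$;*

*(iii) the total length is at most $M(400L+8R/\beta)$.*

**Proof.** For each node $u$ of the ordered tree, form a network on its children and a *hub* located at $u$. Arcs join the hub to each child in both directions, and lead from each child to the later children.

The chains, multiplied by $M$, give circulations in which child $i$ has throughput $M/\tau_i$. By the integrality of minimum-cost flows, there are integral circulations with these throughputs and total cost at most $400LM$. Call each unit of arc flow a *link*. In what follows a link may become a walk that carries quantities for clients on it, and it may be a loop at a hub.

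We halve the sequence recursively. A block of $m$ batches has its own links and a set of *active* clients. Each active client $i$ has $m\beta/\tau_i$ entering links, and as many leaving links, in its parent's network. The quantities on the links, plus $m\beta D^i$ for each active $i$, sum to $m\beta D(Z)$. Initially $m=M/\beta$, all clients are active, and the links carry nothing.

*Retiring clients.* Treat the active clients with $\tau_i=m\beta$, children before parents. Join the entering and leaving links of $i$ into one link that delivers $\tau_iD^i$ at $i$. All children of $i$ have retired, so the network of $i$ consists of loops at its hub. Insert these loops into the new link at $i$, and make $i$ inactive. Links between children still lead forward in the order, and the total length is unchanged.

If $m=1$, only loops at the depot remain. Together they form the batch.

*Halving.* If $m>1$, all remaining throughputs are even. At each active client, pair the heads of the entering links, and pair the tails of the leaving links. The pairings arrange the links into paths and even cycles. As in the usual Euler splitting, color the links alternately red and blue.

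Regard each link as an interval along which its quantities are unloaded continuously, with nothing unloaded near its ends. Lay the paths and cycles end to end, opening each cycle inside a link. Now exchange the colors on an initial segment of this arrangement. As the segment grows from nothing to everything, the red quantity moves continuously from its original value to the original blue value. So for some segment the two quantities are equal.

We may assume that this segment ends inside a link. Paired ends then still have opposite colors, and the color changes inside links at no more than two points. Cut the links at these points, and connect both new ends to the hub of their network. All points lie within $R$ of the depot, so this adds at most $8R$ to the length.

Give the red links to the first half of the block and the blue links to the second. Each half satisfies the invariant, which gives (i). A quantity never leaves the block in which it was created, which gives (ii). There are fewer than $M/\beta$ halvings, which gives (iii). □

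## 5. The Upper Bounds

### 5.1. Frequencies and Zones

Fix a rational $\sigma\in(0,1/24]$. Let $\langle a\rangle$ be the largest power of two not exceeding $\max(1,a)$, and put

$$\tau_i=\langle\sigma/z^i\rangle,\qquad M=\max_i\tau_i,\qquad I_1=\{i:\tau_i=1\}.$$

We use a theorem of Bang-Jensen, Frank, and Jackson (1995). In a rooted digraph in which every other node has in-degree at least its out-degree, there are $k$ arc-disjoint arborescences such that each node $i$ lies in $\min(k,\kappa_i)$ of them. Here $k$ is arbitrary and $\kappa_i$ is the maximum number of arc-disjoint paths from the root to $i$. Post and Swamy (2015) give a polynomial algorithm for the weighted version.

Apply this to an integral multiple $ky$, and double and shortcut the arborescences. Give each resulting tour weight $2/(k\sigma)$. By (10), the tours through $i$ have weight at least $2z^i/\sigma\ge1/\tau_i$. Their total weighted length is at most $4cy/\sigma$. These are the tours used in Section 4.

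*Ring* $k$ consists of the clients with $2^k\le c^{0i}<2^{k+1}$. For each nonempty ring put

$$f_k=\min_{0<r\le2^k}y(\delta(E(r))).$$

The triangle inequality gives $\int_0^\infty y(\delta(E(r)))\,dr=\sum y^{ij}(c^{0j}-c^{0i})^+\le cy$. With (10), this yields

$$\sum_k2^kf_k\le2cy,\qquad\sum_ic^{0i}D^i\le cy.\tag{14}$$

For a power of two $\beta$, let *zone* $Z_\beta$ consist of the clients outside $I_1$ in rings with $\langle\sigma/f_k\rangle=\beta$. Since $f_k\ge z^i$ in ring $k$, every client of such a ring has $\tau_i\ge\beta$.

The numbers $f_k$ are nonincreasing. So if $\beta\ge2$ and $Z_\beta\ne\emptyset$, then $S_\beta=\bigcup_{\beta'\ge\beta}Z_{\beta'}$ is an outer set, and some outer set $S'\supseteq S_\beta$ satisfies

$$D(S_\beta)\le y(\delta(S'))\le\sigma/\beta.\tag{15}$$

Apply Proposition 3 to each nonempty zone $Z_\beta$ with its own $\beta$, and repeat the batches cyclically. A point of the space lies in balls $B(i,c^{0i}/4)$ from at most two rings, so the values $L$ of the zones sum to at most $8cy/\sigma$. If $k$ is the last ring of a zone, then $R/\beta\le2^{k+2}f_k/\sigma$. By (14), running one batch of each $Z_\beta$ every $\beta$ periods costs $O(cy/\sigma)$ per period.

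Proposition 3 with $Z=I_1$ and $\beta=M=1$ also gives a tour of $I_1$ of length $O(cy/\sigma)$. We run it in every period.

### 5.2. Timing the Batches

A batch of $Z_\beta$ has load $b_\beta=\beta D(Z_\beta)$. Add a fictitious load $\varepsilon/2$ to $b_1$, even if $Z_1$ is empty.

Put $\beta_0=1$. Given $\beta_l$, write $B_l=b_{\beta_l}$, and let $\beta_{l+1}$ be the least $\beta>\beta_l$ with $b_\beta>2B_l$, or $\infty$ if there is none. *Stream* $l$ consists of the zones with $\beta_l\le\beta<\beta_{l+1}$. Its rate $\eta_l$ is the sum of $b_\beta/\beta$ over these zones, and we put $q_l=\beta_l\eta_l$. Summing geometric series and using (15), we obtain

$$B_l\le q_l\le3B_l,\qquad q_0+\dots+q_l\le6B_l,\qquad B_l\le\sigma\ \text{ for }l\ge1.\tag{16}$$

Give each stream a fictitious machine that processes load at rate $\eta_l$ in continuous time. The $m$th batch of $Z_\beta$ is a job released at time $(m-1)\beta$ and due at time $m\beta$. Its duration is $b_\beta/\eta_l\le2\beta_l$.

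Process the jobs without preemption, always starting a released job with the earliest due date. The utilization is exactly one. Hence the machine never idles, it has finished all earlier releases at time $M$, and the schedule can be repeated.

Every job ends at most $2\beta_l$ after its due date $d$. To see this, let $t_0$ be the start of the last preceding job with due date later than $d$, or $0$ if there is none. The subsequent jobs, up to ours, are released no earlier than $t_0$ and are due by $d$. Their total duration is therefore at most $d-t_0$.

In period $j\beta_l$, deliver the fractions of batches processed during $((j-1)\beta_l,j\beta_l]$, omitting the fictitious load. Stream $l$ thus delivers at most $q_l$ in periods divisible by $\beta_l$, and nothing in other periods. Each batch is driven at most three times. Concatenating and shortcutting gives one tour in each period, of average length $O(cy/\sigma)$.

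Consider $i\notin I_1$. Its $m$th quantity $\tau_iD^i$ arrives within the periods $((m-1)\tau_i,(m+2)\tau_i]$. If its stock starts at $3\tau_iD^i$, it therefore stays in $[0,4\tau_iD^i]$. By (10), $\tau_iD^i\le\sigma D^i/z^i\le\sigma W^i$. So the storage bound holds, and each delivery is at most $5\sigma$.

Moreover $z^i\le\sigma/2$, and (11) with $k=\lfloor1/z^i\rfloor-1$ gives $s^i\ge D^i/(4z^i)\ge4\tau_iD^i$. These clients thus incur no more storage cost than in the relaxation.

### 5.3. One Vehicle with the DR Inequalities

Let $K=1$, assume (12), and choose $\sigma$ between $\sqrt\varepsilon/48$ and $\sqrt\varepsilon/24$. We make room for the streams $l\ge1$ by building up stock at the clients of $I_1$ shortly before each delivery.

Put $H=\lceil12\sigma/\varepsilon\rceil$ and $H_l=\min(H,\beta_l)$. For $l\ge1$, define a reserve $G^l_t$ starting at $0$. It grows by $q_l/H_l$ in each of the $H_l$ periods ending with a multiple of $\beta_l$, and it also drops by $q_l$ in the last of them. Then $0\le G^l_t\le q_l$, and the average of $G^l_t$ is $\eta_l(H_l-1)/2$. By (16), the total reserve $G_t=\sum_lG^l_t$ is at most $6\sigma$.

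Store $G_t$ at the clients of $I_1$, in order of increasing $h^i$, placing up to $D^i$ at client $i$. There is enough room. Indeed, suppose that a stream $l\ge1$ exists, and put $S=S_{\beta_l}$. Since $\varepsilon/2\le B_0$,

$$1-D(I_1)=\frac\varepsilon2+\sum_{l'<l}\eta_{l'}+D(S)\le4B_l+D(S)\le5\sigma.\tag{17}$$

Hence $D(I_1)\ge6\sigma$. The stocks lie in $[0,D^i]$ and the deliveries in $[0,2D^i]$, which is feasible by (b).

In any period, the delivery of stream $l\ge1$ plus the change in $G^l_t$ is at most $q_l/H_l\le\eta_l+q_l/H$. The vehicle load is therefore at most

$$D(I_1)+\sum_l\eta_l+\frac{6\sigma}H\le D(I)+\frac\varepsilon2+\frac\varepsilon2=1.$$

It remains to pay for the reserve. Let $A$ be a final segment of $I_1$ in the order of storage costs, and put $u=D(I_1\setminus A)$. The plan holds $(G_t-u)^+$ in $A$. This is zero unless $q_1+\dots+q_l>u$ for some $l$. Take the least such $l$, and let $S=S_{\beta_l}$. Then $(G_t-u)^+\le\sum_{l'\ge l}G^{l'}_t$, whose average is at most $(H-1)D(S)/2$.

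On the other hand, $u\le6B_l$ and $B_l\le\beta_lD(S)$, so (17) gives

$$1-D(A)\le10B_l+D(S)\le11\beta_lD(S).$$

By (12) and (15), $s(A)\ge(1-11\sigma)D(S)\ge D(S)/2$. The plan's average stock in $A$ is thus at most $(H-1)s(A)$.

The vector $(h^i)_{i\in I_1}$ is a nonnegative combination of the indicators of final segments. So the reserve costs at most $(H-1)\sum h^is^i$ per period, and the whole plan costs

$$O\Big(\frac1\sigma+\frac\sigma\varepsilon\Big)V=O(V/\sqrt\varepsilon).$$

### 5.4. Any Number of Vehicles

Now let $K$ be arbitrary, do not assume (12), and take $\sigma=\varepsilon/24$. Keep no reserve, so each $i\in I_1$ holds no stock and receives $D^i$ in every period. The total load of a period is at most

$$D(I)+\varepsilon/2+6\sigma\le K(1-6\sigma).$$

We partition tours in the manner of Haimovich and Rinnooy Kan (1985). Clients with $D^i>\sigma$ belong to $I_1$ by (10). Assign them to vehicles according to the packing in (c), and serve each by a return trip of length $2c^{0i}\le2c^{0i}D^i/\sigma$.

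All other deliveries are at most $5\sigma$. Cut the period's tour through these clients into segments of load less than $6\sigma$, all but the last having load at least $\sigma$. Assign each segment in turn to a least loaded vehicle, which always has room for it.

Drive each segment twice, reaching it from the depot at its nearest client. For a segment of load at least $\sigma$, that client's distance is at most $\sum c^{0i}x^i_t/\sigma$, summed over the segment. For the last segment it is at most the length of the tour. Join the trips of each vehicle into one route by shortcutting. By (14), the plan costs $O(V/\sigma)=O(V/\varepsilon)$ per period.

Finally, both plans can be reached from the given initial stocks. Move all stocks linearly to their starting values over $T_0$ periods. For large $T_0$ the deliveries are nonnegative and arbitrarily close to $D^i$, so they fit when $K=1$. In the plan of this subsection, clients with $D^i>\sigma$ receive at most $D^i$ during this phase, so the packing argument applies again. The extra cost does not depend on $T$.

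The construction uses polynomially many balls, piecewise linear computations, minimum-cost flows, and $M\le\max_iW^i/D^i$ periods. This proves the upper bounds and the running time in Theorem 1.

## 6. The Lower Bounds for Time-Invariant Demands

It suffices to treat $\varepsilon=1/N$ for an integer $N\ge4$. Place all nodes on a half-line starting at the depot. The supplier has a large initial stock and $h^0=0$.

- One *far* client lies at distance $1/2$. It has demand $\varepsilon$, storage capacity $1$, initial stock $1-\varepsilon$, and no storage cost.
- There are $K(N-2)$ *near* clients within distance $\varepsilon/(2K)$. Each has demand $\varepsilon$, storage capacity $2\varepsilon$, and storage cost $h$.

For any admissible initial stocks of the near clients, the instance belongs to $\mathcal I(K,\varepsilon)$.

**Proposition 4.** *For every integer $k\ge1$,*
$$\liminf_{T\to\infty}\frac{OPT_T}T\ge\min\Big(\frac1{8Kk},\frac{hk\varepsilon}2\Big).$$

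**Proof.** Let $G_t$ be the total stock of the near clients, $x_t$ the delivery to the far client, and $a=2K\varepsilon$. The fleet capacity gives $G_t\le G_{t-1}+a-x_t$.

Cut the horizon into blocks of $k$ periods. If a block delivers $X>0$ to the far client, its travel cost is at least $1$, and $G_t\ge X-2ka$ throughout the preceding block. We can therefore charge it

$$1+hk(X-2ka)^+\ge X\min\big(1/(4ka),\,hk/2\big).$$

Over the complete blocks after the first, the quantities $X$ sum to $\varepsilon T-O(1)$. □

In each of the following fractional points, the far client follows the average of $N$ integer plans. Plan $\varphi\in\{1,\dots,N\}$ fills its storage in the periods $t\equiv\varphi\pmod N$. Thus $z_t=\varepsilon$ and $x_t\le\varepsilon$ for this client. Each near client is visited in every period, receives $\varepsilon$, and keeps its initial stock. These values lie in all single-client hulls.

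*The relaxation $F_0$ with $K=1$.* Let $h=1/\varepsilon$, and let the near stocks be zero. In each period give weight $\varepsilon$ to the route through all clients, and weight $1-\varepsilon$ to the route through the near clients. A set containing a near client has $y_t(\delta(S))\ge1$, so (5) holds. The point lies in $F_0$ and costs at most $2\varepsilon$ per period. Proposition 4 with $k=1$ gives a gap of at least $1/(16\varepsilon)$.

*The relaxation $F_{SP}$ with $K=1$.* Use the same routes, but let $h=1$ and let each near stock be $\varepsilon^2$. The point lies in $F_0$ and costs at most $3\varepsilon$ per period. To see that it lies in $\operatorname{conv}X_t$ for $t\ge2$, choose $\varphi$ uniformly.

- If $t\equiv\varphi$, drive the long route and give each near client $s_{t-1}=\varepsilon$ and $s_t=0$. The near clients receive nothing in period $t$, so the load is at most $1$.
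- Otherwise, drive the short route and set $s_{t-1}=0$ and $s_t=\varepsilon^2/(1-\varepsilon)$. The load is $(1-2\varepsilon)/(1-\varepsilon)\le1$.

Leave all other near stocks at $\varepsilon^2$, and define the deliveries by (1). They are nonnegative, each outcome belongs to $X_t$, and the mean is our point. For $t=1$ the far client receives at most $\varepsilon$, so no change of the near stocks is needed. Proposition 4 with $k=\lceil1/\sqrt\varepsilon\rceil$ gives a gap of at least $1/(48\sqrt\varepsilon)$.

*The relaxation $F_{DR}$ with $K\ge2$.* Let $h=1/\varepsilon$, and let the near stocks be zero. Give weight $\varepsilon$ to the return trip to the far client. Spread weight $K(1-2\varepsilon)$ uniformly over the sets of $N$ near clients, each visited in order of distance. Such sets exist because $K(N-2)\ge N$.

Each near client is visited with weight $1$, and every route carries at most $1$, so (4) and (5) hold. The right-hand side of (7) is $\lceil Tz^0_t-1+\varepsilon\rceil$. This is at most $Tz^0_t$, because $Tz^0_t$ is a multiple of $\varepsilon$.

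Consider any DR inequality. A near client has $g^i\le\varepsilon\le v^i$, so a near route $R$ has $\mu$-weight at least $\sum_{i\in S\cap R}g^i$. The far client has $g^i\le v^iz^i_t$ in each of its integer plans, and hence on average. If it belongs to $S$, its route has $\mu$-weight at least $v^i$. Summing over the routes gives (8).

The point costs at most $2\varepsilon$ per period, so Proposition 4 with $k=1$ gives a gap of at least $1/(16K\varepsilon)$. This completes the proof of Theorem 1. □

## 7. Time-Varying Demands in the Plane

We first construct a point set that is cheap to cover fractionally by straight lines but expensive to cover integrally. We then repeat it at many scales. At some scale the routes must be almost straight, and there they pay the integral price.

The first step starts from Alon's (2012) use of the density Hales–Jewett theorem for points and lines. The repetition of a covering instance over scales is reminiscent of Chuzhoy et al. (2008). That a curve of finite length is flat at most scales is familiar from Jones (1990).

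### 7.1. A Point Set That Is Hard to Cover

A *combinatorial line* in $[m]^d$ is obtained by fixing some coordinates and letting the others, at least one, run together through $1,\dots,m$. Furstenberg and Katznelson (1991) proved that for every $m$ and all large $d$, each set containing at least half of $[m]^d$ contains a combinatorial line.

**Proposition 5.** *For every $m\ge2$ there are an integer $\bar a$, a finite set $U\subset(0,1/(4\bar a))^2$, and a list $\mathcal L$ of at least 52 lines, with integer slopes in $[1,\bar a]$ and rational intercepts, such that:*

*(i) each point of $U$ lies on $m$ lines of $\mathcal L$ with distinct slopes;*

*(ii) if lines with slope in $[1,\bar a]$ have price $2$ and all other lines have price $2/\bar a$, then every cover of $U$ by lines has total price at least $|\mathcal L|$.*

**Proof.** *The base set.* Take $d\ge2$ as above, and put $g=m^d$ and $\alpha=(1,m,\dots,m^{d-1})$. The numbers $\alpha w$ for $w\in[m]^d$ are distinct positive integers. Call them *admissible slopes*, and let $\bar a$ be the largest.

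For a combinatorial line $\Gamma$, let $\bar\Gamma$ be the real line through it. Let $e(\Gamma,w)$ be the point $e\in\bar\Gamma$ with $\alpha e=\alpha w$. Choose an integer vector $\alpha'$ whose inner product takes distinct values on distinct points $e(\Gamma,w)$.

Let $\ell_w$ be the planar line with slope $\alpha w$ and intercept $\alpha'w$. There is a unique point $p_\Gamma=(\xi,\zeta)$ with $\zeta=(\alpha e)\xi+\alpha'e$ for all $e\in\bar\Gamma$. It lies on the $m$ lines $\ell_w$ with $w\in\Gamma$. Let $U_0$ be the set of these points.

Suppose that a line of slope $\alpha w$ contains $p_\Gamma$ and $p_{\Gamma'}$, where $\Gamma\ne\Gamma'$. Comparing intercepts gives $e(\Gamma,w)=e(\Gamma',w)$. Two such real lines can meet only in $[m]^d$, since some coordinate then varies on one and is fixed on the other. Their common point is therefore $w$.

So, for any line of admissible slope, the combinatorial lines whose points it contains have a common element. A cover of $U_0$ by at most $g/2$ such lines would give at most $g/2$ elements meeting every combinatorial line, contrary to the choice of $d$. Hence **covering $U_0$ by lines of admissible slope requires more than $g/2$ lines.**

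*Translates.* Number the lines $\ell_1,\dots,\ell_g$, with slopes $a_1,\dots,a_g$, and put $R=g\bar a$. Let $U$ be the union of the $R^g$ *copies*

$$U_0+v(r),\qquad v(r)=\sum_{k=1}^g\omega_{k,r_k}(1,a_k),\qquad r\in[R]^g,$$

where the numbers $\omega_{k,j}$ are chosen below. The line $\ell_k+v(r)$ does not depend on $r_k$. These lines form a list $\mathcal L$ of length $gR^{g-1}\ge52$, and (i) holds.

Take three points from three distinct copies. Their collinearity is a polynomial equation in the $\omega_{k,j}$. Say that a coordinate *singles out* one of the three index vectors if neither of the others shares its value.

Suppose that the vectors differ in at least two coordinates. Since they are distinct, two different coordinates single out two different vectors. Give the two corresponding variables a large common value, and set the others to zero. The three points are then not collinear, so the equation is not an identity.

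Suppose instead that the vectors differ only in coordinate $k$. The three points can then slide independently in direction $(1,a_k)$. The equation is an identity only if they lie on one line of slope $a_k$.

Choose rational $\omega_{k,j}$ so that the copies are disjoint and only the identities hold. A line meeting at least three copies then has admissible slope and meets at most $R$ copies.

Consider a cover of $U$ with $n_1$ such lines and $n_2$ others. The latter meet at most $2n_2$ copies, and each remaining copy meets more than $g/2$ of the former. Thus $R^g\le2n_2+2n_1R/g$, that is,

$$|\mathcal L|\le2n_1+2n_2/\bar a.$$

This gives (ii). A rational scaling and translation place $U$ in the required square. □

### 7.2. Proof of Theorem 2

Fix $m$, and take $U$, $\mathcal L$, and $\bar a$ from Proposition 5. The point with coordinates $(\xi,\zeta)$ is located at $(\xi,\zeta/\bar a)$ in the Euclidean plane, and all lengths refer to these locations. Choose, in this order:

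- an integer $\lambda\ge2\bar a|\mathcal L|^2$ such that $(\lambda-1)b$ is an integer for every intercept $b$ in $\mathcal L$;
- $\Delta>0$ such that no three noncollinear points of $U+\mathbb Z^2$, at mutual distances at most $1$, lie within $2\Delta$ of one line;
- integers $\kappa,\nu\ge1$ with $\lambda^{-\kappa}\le\Delta$ and $\nu\ge12\bar a|U|/\Delta^2$.

The number $\Delta$ exists because there are finitely many such triples up to translation. Put $J=\kappa\nu$.

*The instance.* After one initial period, there is a *day* for each offset $o\in\{0,\lambda^{-J},\dots,1-\lambda^{-J}\}$. For $1\le j\le J$, a *window of level $j$* is a residue class of offsets modulo $\lambda^{-j}$. These partitions are nested, so the days can be ordered to make every window an interval. The *lines of day $o$* are

$$\zeta=a\xi+b+o+k\qquad((a,b)\in\mathcal L,\ k\in\mathbb Z).$$

Consider a window of level $j$ with least offset $o$. Its *tiles* are the sets

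$$(0,o)+\lambda^{-j}\big(U+(k,k')\big),\qquad 0\le k,k'<\lambda^j.$$

Here $k$ is the *column* of the tile. The copy of line $(a,b)$ in this tile belongs to exactly one day $o+e\lambda^{-j}$ of the window, namely the one with

$$e\equiv k'-ak-(\lambda^j-1)b\pmod{\lambda^j}.$$

Two lines of different slopes give the same day for at most $\bar a$ values of $k$. Discard every column in which this happens for some pair. At least half of the columns remain, so level $j$ has at least $\lambda^{J+j}/2$ tiles over all its windows.

Place a client at each point of each remaining tile, and place the depot at the origin. A client with window $[t_1,t_2]$ has $W^i=s^i_0=1$, demand $1$ in periods $t_1-1$ and $t_2$, and no other demand. It must be visited in its window, and one unit delivered on any day of the window suffices. Let $C\ge n$, let the supplier start with $n$ units, and let all storage costs be zero. Coincident clients can be separated by an arbitrarily small perturbation.

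*A fractional solution.* By Proposition 5(i), each client lies on lines of $m$ different days of its window. Assign it to these days.

All clients lie in $[0,1]\times[0,2]$. Inside this rectangle, the lines of one day have total length at most $3|\mathcal L|$. Adding the boundary and doubling gives a tour of length at most $6|\mathcal L|+12\le7|\mathcal L|$ through the clients assigned to that day. Use this tour with weight $1/m$, and deliver $1/m$ to each of those clients.

Each client follows an average of $m$ integer plans. The point also lies in $\operatorname{conv}X_t$. With probability $1/m$, drive the tour of day $t$ and give its clients their whole unit. Otherwise stay at the depot, and give them $1/(m-1)$ on each of their other days. Constraint (7) only asks for $\sum_tz^0_t\ge1$. Hence

$$LP_T(F_{SP})\le7|\mathcal L|\lambda^J/m.\tag{18}$$

*Integer solutions.* Take an optimal plan. Drive each day's tour at unit speed, and wait at the depot until the duration is an integer. The total duration $\Lambda$ is at most $OPT_T+\lambda^J$.

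For $j\ge1$, cut the tours into $\Lambda\lambda^j$ *pieces* of duration $\lambda^{-j}$, and let $\Lambda_j$ be the sum of their chord lengths. This sequence is nondecreasing and bounded by $\Lambda$. So some $j\in\{\kappa,2\kappa,\dots,J\}$ satisfies

$$\Lambda_{j+\kappa}-\Lambda_j\le\Lambda/\nu.$$

Fix this $j$, and magnify lengths by $\lambda^j$. Each piece now has length at most $1$, and it has an inscribed polygon with $\lambda^\kappa$ sides. Call the piece *bad* if this polygon is longer than the chord by more than $\Delta^2$, and *good* otherwise. There are at most $\Lambda\lambda^j/(\nu\Delta^2)$ bad pieces.

The vertices of a polygon of length $\ell\le1$ with chord length $c$ lie within $\frac12\sqrt{\ell^2-c^2}$ of a line through its endpoints. For a good piece this distance is less than $\Delta$. Every point of the piece is within $\lambda^{-\kappa}\le\Delta$ of a vertex, so the piece lies within $2\Delta$ of a line.

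For each piece, consider the clients of level $j$ that it visits in their window. They lie in at most two columns and at most $6\bar a$ tiles. We cover them by lines, paying the prices of Proposition 5 separately in each tile.

For a good piece these clients lie on one line, by the choice of $\Delta$. If its slope is in $[1,\bar a]$, the line meets at most one tile in each column, and we pay at most $4$. Otherwise we pay at most $6\bar a\cdot2/\bar a=12$. For a bad piece we use one line for each client, and pay at most $12\bar a|U|$. By the choice of $\nu$, the total price is at most $13\Lambda\lambda^j$.

Every tile of level $j$ is now covered, so Proposition 5(ii) gives

$$13\Lambda\lambda^j\ge|\mathcal L|\lambda^{J+j}/2.$$

Thus $OPT_T\ge(|\mathcal L|/26-1)\lambda^J\ge|\mathcal L|\lambda^J/52$. By (18), the ratio is at least $m/364$, and $m$ is arbitrary. □

## 8. Final Remarks

For one vehicle, the proofs explain the two orders in Theorem 1. The basic relaxation does not see that a large delivery requires stock elsewhere. Inequalities (9) see that this stock is needed. No single-period inequality sees how long it takes to accumulate.

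The results describe worst cases. The constants are large and have not been optimized, so they do not predict the gaps on the benchmark instances. The instances of Theorem 2 are enormous, and that theorem concerns the relaxation rather than the hardness of planar IRP.

Two questions remain open here. One is the order of $\operatorname{gap}(F_{SP})$ for $K\ge2$. The other is whether inequalities spanning many periods can remove the dependence on $\varepsilon$ for one vehicle while remaining efficiently separable.
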